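# Matching the Best Recursive Decomposition of a Monolithic Process Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decompositional minimisation splits a monolithic process along its parameters, minimises the components modulo strong bisimilarity and composes the results. Applied recursively it can save an exponential amount of work, provided that the parameters are split well. We ask whether a tool can obtain this saving without being told how to split. For finite processes whose conditions and updates are tabulated per parameter, we prove that it can if and only if $\mathsf P=\mathsf{NP}$. Unless $\mathsf P=\mathsf{NP}$, no algorithm of any kind decides reachability of an action in time polynomial in the size of the process and of the largest minimised component of its best decomposition. This already holds for deterministic processes, and it also applies to the order of composition in ordinary compositional minimisation. Moreover, under the strong exponential time hypothesis, the existence of a polynomial decomposition does not allow exhaustive exploration to be improved by any fixed power of the number of states. Finally, for decompositions without state invariants, the optimum is NP-hard to approximate within a factor exponential in the number of parameters, even for processes that minimise to a single state.

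## 1 Introduction

Compositional minimisation constructs the minimal state space of a system by alternately composing and minimising its parts [9, 10]. Its cost is governed by the largest intermediate state space, which depends heavily on the order in which the parts are combined. The technique needs a parallel composition to work on, and toolsets such as mCRL2 remove parallel composition at an early stage by translating a specification to one monolithic process.

Laveaux and Willemse [15] showed that such a process can be taken apart again. Their *cleave* divides the parameters over two components whose synchronised composition is strongly bisimilar to the original. The partition of the parameters is supplied by the user. As future work they propose to choose it automatically and to apply the cleave recursively.

These two proposals lead to the following question. Suppose that a process $P$ has a recursive decomposition in which all minimised components are small. Can a tool that only receives $P$ compute the minimal state space at a comparable cost? The tool does not have to find the decomposition. It may use decision diagrams, invariants, abstraction refinement or any other method.

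In this paper we answer this question for finite processes in *product form*, in which conditions and updates are given separately for each parameter. Let $\mathrm{opt}(P)$ be the size of the largest minimised component in the best recursive decomposition of $P$. We prove the following.

- A good decomposition, the minimal state space, or merely the reachability of one action can be computed in time polynomial in $|P|+\mathrm{opt}(P)$ if and only if $\mathsf P=\mathsf{NP}$ (Theorem 2).
- Under the strong exponential time hypothesis, reachability cannot even be decided in time $R^{1-\varepsilon}\cdot\mathrm{poly}(|P|+\mathrm{opt}(P))$ for a fixed $\varepsilon>0$, where $R$ is the number of reachable states (Theorem 3). Plain exploration takes time $R\cdot\mathrm{poly}(|P|)$.
- If one-way functions exist, then processes can be sampled together with a polynomial decomposition, such that every sound polynomial-time verifier almost always fails when the decomposition is withheld (Theorem 4).

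All three results follow from one construction (Theorem 1). It turns a formula $\varphi$ into a process that tries all assignments and reports an error if none satisfies $\varphi$. The process stores every bit in many copies. A satisfying assignment can then be spelled out by the choice of which copies are composed first, and bisimulation minimisation checks that assignment with only polynomially many states.

**Related Work.** Heuristics for the order of composition go back to Tai and Koppol [19] and include the smart reduction of Crouzen and Lang [7]. Dardik, Porter and Kang [8] split TLA⁺ specifications along their variables and run a portfolio of ways to recombine the parts. Cobleigh, Avrunin and Clarke [6] give experimental evidence that good decompositions for assume-guarantee reasoning are hard to obtain. Reachability in a product of automata is PSPACE-complete [14], but this does not address instances that have a good decomposition. The variable order of a binary decision diagram is hard to optimise [4], even within a constant factor [18]. We are not aware of an earlier result that excludes polynomial competitiveness with the best order of compositional minimisation.

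The closest results are in proof complexity. A proof system is *automatable* if proofs can be found in time polynomial in the size of the shortest one [5]. It is *weakly automatable* if this is possible when the output may be a proof in another system [2]. Atserias and Müller [3] proved that automating Resolution is NP-hard, and Itsykson and Riazanov [13] did so for proofs by decision diagrams. We borrow the shape of the reduction in [3]. We also use the idea, due to Pudlák [17], that a satisfying assignment of $\varphi$ guides a short proof that $\varphi$ has no refutation. Our result is the analogue of NP-hardness of *weak* automatability. For a propositional proof system a reduction like ours would imply $\mathsf{NP}=\mathsf{coNP}$; here it is possible because error traces can be exponentially long. The main difficulty is that a decomposition contains no formulas in which an assignment could be written down.

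**Outline.** Section 2 fixes the notation, and Section 3 defines recursive decompositions and their cost. The construction is given in Section 4 and its consequences for automation in Section 5. Section 6 gives lower bounds for processes whose minimal state space is trivial. Section 7 concludes.

## 2 Preliminaries

We identify the Booleans $B$ with $\{0,1\}$. Vectors in $B^n$ are ordered lexicographically, with the first position most significant. For a language $L$ and a word $w$ we write $w^{-1}L=\{w' \mid ww'\in L\}$.

### 2.1 Labelled Transition Systems

A labelled transition system (LTS) consists of states, an initial state and transitions $s\xrightarrow{a}t$ labelled by actions. Its *size* is the number of reachable states plus the number of transitions between them. It is *deterministic* if no state has two outgoing transitions with the same label. A *trace* is the sequence of labels on a finite path, and a *visible trace* is a trace from which the invisible action $\tau$ has been deleted. An action is *reachable* if it occurs in a trace of the initial state.

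A *strong bisimulation* is a relation in which related states can match each other's transitions by equally labelled transitions to related states. States of a deterministic LTS are strongly bisimilar iff they have the same traces. We write $\min\mathcal L$ for the quotient of the reachable part of $\mathcal L$ modulo strong bisimilarity. It can be computed in polynomial time [16].

### 2.2 Linear Process Equations

Monolithic processes are described by linear process equations (LPEs). We use a restricted form, which makes the lower bounds stronger.

**Definition 1.** An *LPE in product form* has a finite set $X$ of parameters, each with a finite domain and an initial value, and an equation

$$P(X)=\mathop{+}_{i\in I}\ \sum_{e:E_i}\ \bigwedge_{x\in X_i}c_{i,x}(x,e)\ \to\ a_i(e)\,.\,P\big(x:=g_{i,x}(x,e)\text{ for }x\in X_i\big).$$

Each summand $i$ has a finite sort $E_i$, a non-empty *support* $X_i\subseteq X$ and a function $a_i$ from $E_i$ to actions. The domains, conditions $c_{i,x}$, updates $g_{i,x}$ and functions $a_i$ are given as tables, and $|P|$ is the length of the whole description.

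The states of the LTS $[\![P]\!]$ are the valuations of $X$. A summand $i$ and a value $e$ yield an $a_i(e)$-transition whenever all conditions hold. This transition applies the updates and leaves the parameters outside $X_i$ unchanged. We write $R(P)$ for the number of reachable states.

From now on all LPEs are in product form. They arise, for example, from networks of finite deterministic processes with synchronisation vectors [1], by taking one parameter per process and one summand per vector.

## 3 Recursive Decomposition

A component keeps the conditions and updates of its own parameters. If a summand also involves other parameters, then the component exposes the value of the sum variable so that both sides can agree on it.

**Definition 2.** Let $V\subseteq X$ be non-empty. The *component* $P_V$ has parameters $V$. It has every summand $i$ whose support meets $V$, restricted to the conditions and updates for $x\in X_i\cap V$. The action of this summand is $a_i(e)$ if $X_i\subseteq V$, and a fresh action $\mathsf{sync}_i(e)$ otherwise.

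Note that $P_X=P$. For disjoint $V$ and $W$ we define the composition $\otimes$ of an LTS for $V$ and an LTS for $W$ as follows. If $X_i$ meets both $V$ and $W$, then the two sides take $\mathsf{sync}_i(e)$-transitions jointly. The joint transition is labelled $a_i(e)$ if $X_i\subseteq V\cup W$, and $\mathsf{sync}_i(e)$ otherwise. All other transitions interleave. Comparing the two sides summand by summand gives

$$[\![P_{V\cup W}]\!]=[\![P_V]\!]\otimes[\![P_W]\!].\tag{1}$$

This is the instance of the cleave of [15] in which each side keeps its own conjuncts and synchronises on $e$, and in which a summand is independent when its support meets only one side. That paper also adds tags to independent actions and attaches the original action to one of the synchronisation actions. This renames the labels of a component injectively, so it does not affect any size.

A single split can save at most a square root if both components are explored in full, because $R(P)\le R(P_V)\cdot R(P_{X\setminus V})$. We therefore split recursively.

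**Definition 3.** A *plan* for $P$ is a binary tree of non-empty subsets of $X$. Its root is $X$, its leaves are singletons, and every inner node is the disjoint union of its two children. The *peak* of a plan is the maximum size of $\min[\![P_V]\!]$ over its nodes $V$. We write $\mathrm{opt}(P)$ for the least peak of a plan for $P$.

An ordering of $X$ determines a *linear* plan, whose nodes are the singletons and the non-empty initial segments of the ordering.

**Proposition 1.** *Given $P$, a plan and a number $s$, one can decide in time polynomial in $|P|+s$ whether the peak is at most $s$, and if so compute $\min[\![P]\!]$.*

*Proof.* The operator $\otimes$ preserves strong bisimilarity, since the product of two bisimulations is a bisimulation. By (1), we can therefore compute $\min[\![P_{V\cup W}]\!]$ by minimising $\min[\![P_V]\!]\otimes\min[\![P_W]\!]$. We do so from the leaves upwards and stop as soon as a result is larger than $s$. Every composition has size $O(s^2)$. ∎

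Equation (1) also presents $P$ as a parallel composition of its singleton components. A plan is precisely an order of composition for this network. Our results therefore apply to ordinary compositional minimisation with multiway synchronisation as well.

## 4 Encoding Assignments in Plans

### 4.1 Controlled Memories

Our processes consist of a finite controller and Boolean cells. The cells are divided into groups, and all cells of a group are written at the same time.

**Definition 4.** Let $C=C_1\uplus\dots\uplus C_n$ be a set of Boolean *cells*. A *controller* consists of a finite set $Q$, states $q_0,f\in Q$ and a total transition function $\delta$. It moves from $q$ to $\delta(q,x,v)$ when value $v$ is read from cell $x$, and to $\delta(q,i,b)$ when value $b$ is written to group $C_i$. The corresponding *controlled memory* is

$$\begin{aligned}
P(q,C)={}&\mathop{+}_{x\in C}\ \sum_{v:B}\ (x\approx v)\to\mathsf{read}_x\,.\,P\big(q:=\delta(q,x,v)\big)\\
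{}+{}&\mathop{+}_{1\le i\le n}\ \sum_{b:B}\ \mathsf{true}\to\mathsf{write}_i(b)\,.\,P\big(q:=\delta(q,i,b),\ x:=b\text{ for }x\in C_i\big)\\
{}+{}&\ (q\approx f)\to\mathsf{error}\,.\,P(q:=q).
\end{aligned}$$

Initially $q=q_0$ and all cells are $0$.

This LPE is in product form, with supports $\{q,x\}$, $\{q\}\cup C_i$ and $\{q\}$, and its LTS is deterministic. In every reachable state the cells of $C_i$ have a common value $\beta_i$, so $R(P)\le 2^n|Q|$.

*Example 1.* Take one cell $x$ and a controller that reaches $f$ only when two consecutive reads, with no write in between, give different values. The component $P_{\{q\}}$ can reach $\mathsf{error}$, since it must allow any value at every read. The process $P$ itself cannot. All read and write actions are enabled in every state, so $P$ minimises to one state.

In general, the component for $\{q\}\cup A$ with $A\subseteq C$ reads the true values of the cells in $A$. Its environment *supplies* arbitrary values for the other cells. We describe it by a complete deterministic automaton $\mathcal D_A$ with states $(q,\beta)\in Q\times B^n$, initial state $(q_0,0^n)$ and the following letters.

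- For $x\in A\cap C_i$, the letter $\mathsf{read}_x$ changes $q$ to $\delta(q,x,\beta_i)$.
- For $x\notin A$ and $v\in B$, the letter $\mathsf{read}_x(v)$ changes $q$ to $\delta(q,x,v)$.
- The letter $\mathsf{write}_i(b)$ changes $q$ to $\delta(q,i,b)$ and $\beta_i$ to $b$.

Let $L_A(q,\beta)$ be the set of words that lead from $(q,\beta)$ to control state $f$.

**Lemma 1.** *The number of states of $\min[\![P_{\{q\}\cup A}]\!]$ equals the number of distinct languages $L_A(q,\beta)$ of reachable states of $\mathcal D_A$. Each state has at most $2|C|+2n+1$ outgoing transitions.*

*Proof.* Identify the synchronisation actions with the corresponding letters. Map $(q,\beta)$ to the state of the component with control state $q$ in which the cells of $A\cap C_i$ hold $\beta_i$. This map commutes with all letters and sends the reachable states onto the reachable states. A state of the component has exactly one transition per letter, and in addition an $\mathsf{error}$-loop iff $q=f$. Hence two states have the same traces iff they have the same language. As the component is deterministic, this is equivalent to bisimilarity. ∎

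In particular, the component minimises to one state as soon as $f$ is unreachable in $\mathcal D_A$.

### 4.2 Reading by Vote

We use $\beta$ as a counter. Given a target $\alpha\in B^n$, we want a set of cells that prevents the environment from making the counter skip $\alpha$. Protecting every bit at all times would force the component to distinguish exponentially many counter values. It is enough, however, to protect bit $i$ while $\beta$ and $\alpha$ agree on all earlier bits. At other times we let the environment overrule bit $i$, in such a way that its stored value cannot be observed.

The controller does not know $\alpha$. The following voting rule achieves this behaviour for every $\alpha$ at once.

**Definition 5.** For $1\le i\le n$, *bank* $i$ consists of a main cell $u_i$ and, for every $1\le k<i$, a key cell $t_{ik}$ and a *pair* of cells $s^0_{ik},s^1_{ik}$. The cells $u_i$, $s^0_{ik}$ and $s^1_{ik}$ belong to group $C_i$. The key cell $t_{ik}$ belongs to group $C_k$.

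The procedure $\mathrm{Get}(i)$ reads the whole bank, always in the order

$$u_i,\quad t_{i1},s^0_{i1},s^1_{i1},\quad\dots,\quad t_{i,i-1},s^0_{i,i-1},s^1_{i,i-1}.$$

Let $u$ be the value read for $u_i$. Pair $k$ is *split* if different values were read for its two cells. It *objects* if the value read for $s^t_{ik}$ differs from $u$, where $t$ is the value read for $t_{ik}$. After the last read, the *outcome* of the call is as follows.

- **KEEP.** If no pair is split, return $u$.
- **FLIP.** If all pairs are split and at least one objects, return $1-u$.
- **HALT.** In all other cases, halt.

When all values are true values no pair is split, and $\mathrm{Get}(i)$ returns $\beta_i$. The other two rules only affect components. For $\alpha\in B^n$ we define

$$A_\alpha=\{u_i\mid 1\le i\le n\}\ \cup\ \{t_{ik},\,s^{\alpha_k}_{ik}\mid 1\le k<i\le n\}.$$

So $A_\alpha$ contains one cell of every pair, and these choices spell out $\alpha$. For fixed $\alpha$, let $\ell(\beta)$ be the length of the longest common prefix of $\alpha$ and $\beta$.

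*Example 2.* Let $\alpha_1=1$. Then $A_\alpha$ contains $u_2$, $t_{21}$ and $s^1_{21}$, and the environment supplies a value $z$ for $s^0_{21}$. The outcome of $\mathrm{Get}(2)$ is shown below.

| | $z=\beta_2$ | $z\ne\beta_2$ |
|---|---|---|
| $\beta_1=1$ | returns $z$ | halts |
| $\beta_1=0$ | returns $z$ | returns $z$ |

In the first row the environment cannot produce a wrong value. In the second row the outcome does not depend on $\beta_2$.

**Lemma 2.** *Suppose that $A$ and $A_\alpha$ contain the same cells of bank $i$. Consider a call of $\mathrm{Get}(i)$ in $\mathcal D_A$ with counter $\beta$, in which $z_k$ is supplied for the missing cell of pair $k$.*

1. *If $\ell(\beta)\ge i-1$, the call returns $\beta_i$ when all $z_k$ equal $\beta_i$, and halts otherwise.*
2. *If $\ell(\beta)<i-1$, the call returns $z_1$ when all $z_k$ are equal, and halts otherwise.*

*Proof.* The main cell gives $\beta_i$, and pair $k$ is split iff $z_k\neq\beta_i$. The key $t_{ik}$ gives $\beta_k$, so it selects the cell inside $A$ iff $\beta_k=\alpha_k$. Hence a split pair objects iff $\beta_k\ne\alpha_k$. It follows that KEEP applies iff all $z_k$ equal $\beta_i$. Similarly, FLIP applies iff all $z_k$ equal $1-\beta_i$ and $\ell(\beta)<i-1$. ∎

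### 4.3 The Search Process

Let $\varphi$ be a formula in conjunctive normal form (CNF) with variables numbered $1,\dots,n$ and with $m\ge1$ literal occurrences.

**Definition 6.** The LPE $P_\varphi$ is the controlled memory with the cells of Definition 5 whose controller repeats the following *round*, starting in $q_0$.

1. Evaluate $\varphi$ from left to right, calling $\mathrm{Get}(i)$ once for every occurrence of variable $i$. If the result is true, halt.
2. Call $\mathrm{Get}(n),\mathrm{Get}(n-1),\dots$ until some call $\mathrm{Get}(i)$ returns $0$. If all $n$ calls return $1$, go to the state $\mathsf{done}$.
3. Perform $\mathsf{write}_i(1),\mathsf{write}_{i+1}(0),\dots,\mathsf{write}_n(0)$ and return to $q_0$.

To halt means to enter the state $\mathsf{halt}$. Any read or write other than the one prescribed by the program also leads to $\mathsf{halt}$, and so does every read or write in $\mathsf{done}$ and $\mathsf{halt}$. We take $f=\mathsf{done}$.

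In steps 1 and 2 a control state records the current call, the position in that call and a constant number of bits. In step 3 it records $i$ and the next group to be written. Hence $|Q|=O(n(n+m))$. There are $O(n^2)$ cells.

**Theorem 1.** *The LPE $P_\varphi$ is deterministic, can be constructed in polynomial time and has $O(2^n n(n+m))$ reachable states.*

1. *If $\varphi$ is satisfiable, then $\mathsf{error}$ is unreachable and $\min[\![P_\varphi]\!]$ has one state. From any satisfying assignment one can compute, in polynomial time, a linear plan with peak $O(n^4(n+m))$.*
2. *If $\varphi$ is unsatisfiable, then $\mathsf{error}$ is reachable, and every LTS with the same visible traces as $[\![P_\varphi]\!]$ has more than $2^n$ states.*

*Proof outline.* For a satisfying assignment $\alpha$, the plan takes $q$ first, then the cells of $A_\alpha$ bank by bank, and then the remaining cells. While $A_\alpha$ is being added, only $\ell(\beta)$ and two further bits of the counter can be observed. Once $A_\alpha$ is complete the counter cannot pass $\alpha$, and the component collapses to one state. If $\varphi$ is unsatisfiable, then reaching $\mathsf{error}$ takes $2^n$ rounds. Appendix A contains the complete proof.

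## 5 Limits of Automation

An algorithm is called *competitive* if it is correct on all LPEs in product form and runs in time polynomial in $|P|+\mathrm{opt}(P)$. We make no assumption about how it works.

**Theorem 2.** *The following are equivalent.*

1. $\mathsf P=\mathsf{NP}$.
2. *There is a competitive algorithm that computes a plan with peak $\mathrm{opt}(P)$.*
3. *There is a competitive algorithm that computes a plan with peak polynomial in $|P|+\mathrm{opt}(P)$.*
4. *There is a competitive algorithm that computes $\min[\![P]\!]$.*
5. *There is a competitive algorithm that decides whether a given action is reachable.*

*Proof.* By Proposition 1, finding a plan with peak at most $s$, for $s$ in unary, is an NP search problem. If $\mathsf P=\mathsf{NP}$, we solve it for $s=1,2,\dots$ until a plan is found. So (1) implies (2). Clearly (2) implies (3), Proposition 1 shows that (3) implies (4), and (4) implies (5).

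Assume (5). By Theorem 1 there is a polynomial $p$ such that, for every satisfiable $\varphi$, the algorithm reports within $p(n+m)$ steps that $\mathsf{error}$ is unreachable in $P_\varphi$. For unsatisfiable $\varphi$ it never reports this. Running it for $p(n+m)$ steps therefore decides satisfiability. ∎

The construction also fixes the exponent. The strong exponential time hypothesis (SETH), which originates in [12], states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT with $n$ variables cannot be decided in time $O(2^{(1-\varepsilon)n})$.

**Theorem 3.** *Assume SETH, and let $0<\varepsilon<1$ and $c\ge0$. No algorithm decides reachability of an action, for all LPEs in product form, in time*

$$O\big(R(P)^{1-\varepsilon}\cdot(|P|+\mathrm{opt}(P))^c\big).$$

*Proof.* By Theorem 1, on $P_\varphi$ with $\varphi$ satisfiable such an algorithm stops within $2^{(1-\varepsilon)n}p(n+m)$ steps, for a fixed polynomial $p$. Using this as a time limit, as in the previous proof, we decide satisfiability of any CNF in time $2^{(1-\varepsilon)n}\mathrm{poly}(n+m)$. For fixed $k$, a $k$-CNF without repeated clauses has size polynomial in $n$. So every $k$-SAT is decidable in time $O(2^{(1-\varepsilon/2)n})$, contradicting SETH. ∎

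The next theorem concerns a designer who knows a good hierarchy and hands over only the monolithic process. A *sound verifier* is a probabilistic polynomial-time algorithm that answers *safe* or *unknown*, and never answers *safe* when $\mathsf{error}$ is reachable. A function of $\lambda$ is *negligible* if it is eventually smaller than every inverse polynomial.

**Theorem 4.** *If one-way functions exist, then there is a probabilistic algorithm that, given $\lambda$, outputs in time $\mathrm{poly}(\lambda)$ a deterministic LPE $P$ and a linear plan for it, such that:*

1. *$\mathsf{error}$ is unreachable in $P$, and the plan has peak $\mathrm{poly}(\lambda)$;*
2. *every sound verifier that receives only $P$ answers* safe *with probability negligible in $\lambda$.*

*Proof.* By [11], one-way functions yield a pseudorandom generator. This is a polynomial-time function $G:B^\lambda\to B^{2\lambda}$ whose output on a uniform seed cannot be distinguished from a uniform string, with non-negligible advantage, in probabilistic polynomial time.

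For $y\in B^{2\lambda}$, let $\varphi_y$ be the usual CNF, with one variable per input and gate, stating that a circuit for $G$ outputs $y$. The sampler picks a uniform seed and computes its image $y$. The input and gate values satisfy $\varphi_y$, so it can output $P_{\varphi_y}$ and the plan from Theorem 1.

Consider the test that, given $y$, runs a sound verifier on $P_{\varphi_y}$. By Theorem 1 the answer can only be *safe* if $y$ is in the image of $G$. For uniform $y$ this has probability at most $2^{-\lambda}$. By pseudorandomness, its probability on the outputs of the sampler is negligible. ∎

These lower bounds use only deterministic LPEs and linear plans. They remain valid for every technique that includes these plans among its options, since more options can only decrease the optimum. This covers the general separation tuples and state invariants of [15], interface constraints [10], and minimisation modulo branching bisimilarity. The exponential gap of Theorem 1 also remains, as long as the final result has the same visible traces as the original process.

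## 6 Intermediate State Spaces

In the second case of Theorem 1 the final state space is itself large. In practice the concern is often a large intermediate state space on the way to a small result. We show that the gap persists in that situation. Both theorems in this section concern plans as in Definition 3, without state invariants.

**Theorem 5.** *Given a CNF $\varphi$ and a number $M\ge2$, one can construct in time $\mathrm{poly}(n+m+M)$ a deterministic LPE $P_{\varphi,M}$ with $M+O(n^2)$ parameters, such that $\min[\![P_{\varphi,M}]\!]$ has one state and:*

1. *if $\varphi$ is satisfiable, then some linear plan has peak $\mathrm{poly}(n+m+M)$;*
2. *if $\varphi$ is unsatisfiable, then every plan has peak at least $2^{M/3}$.*

*Consequently, it is NP-hard to approximate $\mathrm{opt}(P)$ within a factor $2^{N/4}$, where $N$ is the number of parameters, even for deterministic LPEs that minimise to one state.*

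*Proof outline.* After reaching $\mathsf{done}$, the controller applies a test like that of Example 1 to $M$ new cells. A satisfying assignment makes this phase unreachable before any new cell is added. Without one, some component contains a constant fraction of the new cells and must distinguish all their valuations. Appendix B contains the complete proof.

The copies in Definition 5 are redundant, as the cells of one group are equal in every reachable state. A static analysis could therefore merge them. This preserves the state space, but it can destroy every good plan.

**Theorem 6.** *For every $n\ge2$ there is an LPE $P$ of size $\mathrm{poly}(n)$ with $\mathrm{opt}(P)=O(n^5)$, such that merging parameters that are equal in all reachable states yields an LPE $P^\circ$ with an isomorphic reachable LTS and $\mathrm{opt}(P^\circ)\ge2^{n/3}$.*

The proof is given in Appendix C.

## 7 Conclusion

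We have shown that the order in which parameters are composed can carry an arbitrary NP witness. Unless $\mathsf P=\mathsf{NP}$, no heuristic for recursive decomposition is polynomially competitive with the best plan, and neither is any other correct verification method. Under SETH the exponent of exhaustive exploration cannot be improved by the mere existence of a good plan. A hierarchy known to the designer can thus be information that a tool cannot efficiently replace, which is a reason to retain it during linearisation.

Our instances are constructed for this purpose, and the results do not rule out heuristics that work well on typical specifications. Two questions remain open. First, the construction hides the value of a read once the cell has been added, and we do not know whether the hardness persists for plain intersection of deterministic automata, where nothing is hidden. Second, our lower bounds for reachability require the algorithm to be sound on all inputs. They do not cover algorithms that may answer incorrectly when no good plan exists.

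## A Proof of Theorem 1

Fix $\alpha\in B^n$. We order $A_\alpha$ bank by bank, and within each bank in the order in which the cells are read. We write

$$\beta^{(i)}=\beta_1\cdots\beta_{i-1}\,1\,0\cdots0$$

for the counter that results from step 3 with index $i$. The first lemma does not require that $\alpha$ satisfies $\varphi$.

**Lemma 3.** *If $A$ is an initial segment of $A_\alpha$, then the reachable states of $\mathcal D_A$ have at most $4(n+1)|Q|$ distinct languages.*

*Proof.* There are $1\le p\le r\le n$ such that $A$ has the following shape.

- In the banks before $r$ it coincides with $A_\alpha$.
- In the banks after $r$ it is empty.
- In bank $r$ it is either empty, or it consists of $u_r$, the cells $t_{rk}$ and $s^{\alpha_k}_{rk}$ for $k<p$, and possibly $t_{rp}$ if $p<r$.

Define the *profile* of a counter as $\pi(\beta)=(\ell(\beta),\beta_r,\beta_p)$. There are at most $4(n+1)$ profiles.

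*Claim 1. The outcome of $\mathrm{Get}(i)$ is determined by $\pi(\beta)$ and the supplied values.*

- Case bank $i$ has no cell in $A$. Then all values are supplied.
- Case $i<r$. We apply Lemma 2. The value $\beta_i$ matters only when $\ell(\beta)\ge i-1$. It then equals $\alpha_i$ if $\ell(\beta)\ge i$, and $1-\alpha_i$ if $\ell(\beta)=i-1$.
- Case $i=r$ and $u_r\in A$. The main cell gives $\beta_r$. For $k\ge p$, both cells of pair $k$ are supplied, and its key is supplied or equals $\beta_p$. So it is determined whether this pair is split and whether it objects. For $k<p$, pair $k$ is split iff its supplied value differs from $\beta_r$. Objections matter only when all pairs are split. In that case, as in Lemma 2, a pair $k<p$ objects iff $\beta_k\ne\alpha_k$. Such a pair exists iff $\ell(\beta)<p-1$.

*Claim 2. The profile $\pi(\beta^{(i)})$ is determined by $\pi(\beta)$ and $i$.*

Each of the bits $r$ and $p$ is either unchanged or set to a value that depends only on $i$. If $\ell(\beta)<i-1$, then the first difference with $\alpha$ is unchanged, and $\ell(\beta^{(i)})=\ell(\beta)$. Otherwise $\beta^{(i)}=\alpha_1\cdots\alpha_{i-1}10\cdots0$, which depends only on $i$.

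*Claim 3. If $\pi(\beta)=\pi(\beta')$, then $L_A(q_0,\beta)=L_A(q_0,\beta')$.*

Call a word *open for* $\beta$ if its run from $(q_0,\beta)$ has not yet returned to $q_0$ and has not reached $\mathsf{done}$ or $\mathsf{halt}$. The cells that a call reads, and their order, do not depend on any values. The rest of a round depends only on the outcomes of the calls. By Claim 1, the same words are therefore open for $\beta$ and $\beta'$. For the same reason, if $w$ is open and its extension $wa$ by one letter is not, then one of the following holds:

- both runs on $wa$ end in $\mathsf{halt}$;
- both end in $\mathsf{done}$;
- they end in $(q_0,\beta^{(i)})$ and $(q_0,\beta'^{(i)})$ for the same $i$.

We now show, by induction on the length of a word and for all pairs of counters with equal profiles, that the word is in both languages or in neither. An open word is in neither. Any other word has a shortest prefix $wa$ that is not open. In the first two cases above, the language after $wa$ is $\emptyset$ or $\{\epsilon\}$ respectively, for both runs. In the third case the new counters have equal profiles by Claim 2, and the induction hypothesis applies to the rest of the word. This proves Claim 3.

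Finally, we count the languages. Choose one representative counter for every profile that occurs. A reachable state whose control state is not $\mathsf{done}$ or $\mathsf{halt}$ is reached from some $(q_0,\gamma)$ by an open word $w$. Let $\hat\gamma$ represent $\pi(\gamma)$. By Claim 3 the language of this state is

$$w^{-1}L_A(q_0,\gamma)=w^{-1}L_A(q_0,\hat\gamma).$$

This is the language of the state reached from $(q_0,\hat\gamma)$ by $w$, which is also open for $\hat\gamma$.

Open words reach at most $|Q|-2$ states from $(q_0,\hat\gamma)$, because the control state determines the counter. Indeed, the counter equals $\hat\gamma$ during steps 1 and 2, and in step 3 the control state records which writes have taken place. Together with the languages of $\mathsf{done}$ and $\mathsf{halt}$, this gives at most $4(n+1)(|Q|-2)+2\le4(n+1)|Q|$ languages. ∎

**Lemma 4.** *If $\alpha$ satisfies $\varphi$ and $A\supseteq A_\alpha$, then $\mathsf{done}$ is unreachable in $\mathcal D_A$.*

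*Proof.* Every run of $\mathcal D_A$ can be reproduced in $\mathcal D_{A_\alpha}$ by supplying the true values of the cells in $A\setminus A_\alpha$. So we may assume $A=A_\alpha$. We show that a round that starts with $\beta\le\alpha$ does not reach $\mathsf{done}$, and that the next round, if there is one, again starts with a counter at most $\alpha$. This suffices, since the first round starts with $0^n$.

- Case $\beta=\alpha$. By Lemma 2, every call $\mathrm{Get}(i)$ returns $\alpha_i$ or halts. Since $\alpha$ satisfies $\varphi$, the round does not get beyond step 1.
- Case $\beta<\alpha$. Let $j=\ell(\beta)+1$, so that $\beta_j=0$ and $\alpha_j=1$. By Lemma 2, $\mathrm{Get}(j)$ returns $0$ or halts. So step 2 cannot reach $\mathsf{done}$, and it can only select an index $i\ge j$. If $i=j$, then $\beta^{(i)}=\alpha_1\cdots\alpha_j0\cdots0\le\alpha$. If $i>j$, then the first $j$ bits are unchanged and $\beta^{(i)}<\alpha$. ∎

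**Lemma 5.** *Suppose that $\mathsf{error}$ is reachable in an LTS, and that in every visible trace of the initial state each occurrence of $\mathsf{error}$ is preceded by at least $K$ actions. Then the LTS has more than $K$ states.*

*Proof.* A shortest path from the initial state to a state that enables $\mathsf{error}$ has at least $K$ transitions and repeats no state. ∎

*Proof of Theorem 1.* Determinism, the time bound and the bound on the number of states follow from the remarks after Definitions 4 and 6.

Let $\alpha$ satisfy $\varphi$. Order the parameters as $q$, then $A_\alpha$ in the order above, and then the remaining cells arbitrarily. Consider a node of this linear plan.

- If it is a single cell, its component has two states and six transitions.
- If it is $\{q\}\cup A$ for an initial segment $A$ of $A_\alpha$, possibly empty, then by Lemmas 1 and 3 its minimised component has $O(n^2(n+m))$ states. Each has $O(n^2)$ outgoing transitions.
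- If it is $\{q\}\cup A$ with $A\supseteq A_\alpha$, then by Lemmas 1 and 4 its minimised component has one state and $O(n^2)$ transitions, none labelled $\mathsf{error}$. This case includes the root.

So the peak is $O(n^4(n+m))$, which proves part 1.

Let $\varphi$ be unsatisfiable. In $[\![P_\varphi]\!]$ every call $\mathrm{Get}(i)$ returns $\beta_i$. The run that follows the program therefore increments $\beta$ by one in each round, and reaches $\mathsf{done}$ in round $2^n$. Every earlier deviation leads to $\mathsf{halt}$. Each round contains at least one read, so $\mathsf{error}$ is reachable, but only after at least $2^n$ visible actions. Part 2 follows from Lemma 5. ∎

## B Proof of Theorem 5

**Lemma 6.** *Let $Y$ be a set of $M\ge2$ parameters. Every plan has a node $V$ with $M/3<|V\cap Y|\le 2M/3$.*

*Proof.* Start at the root. As long as the current node contains more than $2M/3$ elements of $Y$, move to a child that contains at least half of them. A leaf contains at most $1\le2M/3$ elements, so this stops at a node with the required property. ∎

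*Proof of Theorem 5.* We add cells $Y=\{y_1,\dots,y_M\}$ to $P_\varphi$, each forming its own group. We also add control states $\mathsf{saw}_1,\dots,\mathsf{saw}_M$ and $\mathsf{fail}$, and take $f=\mathsf{fail}$. During the search, every read or write of a new cell leads to $\mathsf{halt}$. After the search the controller behaves as follows.

- In $\mathsf{done}$, writing a new cell leaves the control state unchanged, and reading $1$ from $y_j$ leads to $\mathsf{saw}_j$.
- In $\mathsf{saw}_j$, reading $1$ from $y_j$ leads to $\mathsf{done}$, and reading $0$ from $y_j$ leads to $\mathsf{fail}$.
- All other reads and writes in these states, and all those in $\mathsf{fail}$ and $\mathsf{halt}$, lead to $\mathsf{halt}$.

Call the result $P_{\varphi,M}$. Two consecutive true values of $y_j$ are equal, so $\mathsf{fail}$ is unreachable. By Lemma 1 the LPE minimises to one state.

Let $\alpha$ satisfy $\varphi$. We use the ordering of Appendix A, followed by $Y$. Let $A$ be an initial segment of $A_\alpha$. Since $A\cap Y=\emptyset$, the language of a state with control state $\mathsf{done}$, $\mathsf{saw}_j$, $\mathsf{fail}$ or $\mathsf{halt}$ depends only on that control state. Let $K$ be the language for $\mathsf{done}$.

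Every other reachable state corresponds to a reachable state $(q,\beta)$ of the automaton $\mathcal D_A$ for $P_\varphi$. Splitting a run at its first visit to $\mathsf{done}$ shows that the new language of this state is the concatenation $L_A(q,\beta)\,K$. By Lemma 3 there are thus at most $4(n+1)|Q|+M+3$ languages. For $A\supseteq A_\alpha$, Lemma 4 shows that $\mathsf{done}$, and hence $\mathsf{fail}$, is unreachable. By Lemma 1 the peak is polynomial in $n+m+M$.

Let $\varphi$ be unsatisfiable. Take any plan and a node $V$ as in Lemma 6. We show that $\min[\![(P_{\varphi,M})_V]\!]$ has at least $2^{|V\cap Y|}$ states.

- Case $q\notin V$. All writes are enabled, so every valuation of $V\cap Y$ is reachable. For $y_j\in V$, the synchronisation action for reading $v$ from $y_j$ is enabled iff $y_j=v$. States with different valuations are therefore not bisimilar.
- Case $q\in V$. By supplying true values the environment can reach $\mathsf{done}$, and there it can write any valuation of $Y$. Choose $y_k\notin V$. For $y_j\in V$, the word
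$$\mathsf{read}_{y_j}\ \mathsf{read}_{y_j}\ \mathsf{read}_{y_k}(1)\ \mathsf{read}_{y_k}(0)$$
leads from $\mathsf{done}$ to $\mathsf{fail}$ iff $y_j=1$. Different valuations of $V\cap Y$ therefore have different languages, and Lemma 1 applies.

For the last statement take $M=(n+m)^3$. Then $N=(1+o(1))M$. The ratio between the two cases is $2^{M/3}/\mathrm{poly}(M)$, which exceeds $2^{N/4}$ for all sufficiently large formulas. ∎

## C Proof of Theorem 6

Let $\varphi$ be the conjunction of its $n$ variables, and let $P=P_\varphi$. Then $\mathrm{opt}(P)=O(n^5)$ by Theorem 1. Obtain $P^\circ$ by replacing all cells of each group $C_i$ by one parameter $b_i$. The reachable LTSs are isomorphic, since the cells of a group always agree.

Take any plan for $P^\circ$. By Lemma 6 it has a node $V$ such that $J=\{i\mid b_i\in V\}$ satisfies $n/3<|J|<n$. If $q\notin V$, then the minimised component has $2^{|J|}$ states, as in the first case in Appendix B.

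Suppose that $q\in V$. For $i\in J$ no pair of bank $i$ can be split, so $\mathrm{Get}(i)$ returns $\beta_i$. For $i\notin J$ the environment can make $\mathrm{Get}(i)$ return either value, by supplying that value for the main cell and all pairs. Let $\beta_{|J}$ be the binary number formed by the bits in $J$.

The state $\mathsf{done}$ is reachable in this component. Indeed, let the environment make all calls outside $J$ return $0$ in step 1 and $1$ in step 2. Then $\varphi$ evaluates to false, because $|J|<n$. Each round increments $\beta_{|J}$, until a round starts with all its bits equal to $1$ and reaches $\mathsf{done}$.

Conversely, a round can reach $\mathsf{done}$ only if all bits in $J$ are $1$. If a round selects index $i$, then all bits of $J$ after $i$ are $1$, and step 3 resets them. So $\beta_{|J}$ increases by one if $i\in J$, and does not increase otherwise. Reaching $\mathsf{done}$ therefore takes at least $2^{|J|}$ rounds. By Lemma 5, the minimised component has more than $2^{|J|}>2^{n/3}$ states. ∎
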